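# Incommensurate Periodic-GP: Exact Regret of Gaussian Process Bandits When the Phase Never Repeats

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the periodic Gaussian process bandit of Cai, Cen, Leng and Song (2021) with finitely many arms and an irrational period, so that no phase is visited twice. For almost every period, we determine the optimal regret exactly. It is almost surely $(C(f)+o(1))(\log T)^3/(\log\log T)^2$. The constant $C(f)$ is a sum over the phases at which the best arm changes, and is given by the equilibrium measures of the sets on which each arm is best. The lower bound holds for every policy, and a truncated confidence bonus attains it. Thompson sampling pays exactly twice as much. We also find the exact regret of Periodic-GP-UCB, which is larger by a factor of order $\log T$ whenever the best arm changes.

## 1 Introduction

Seasonal rewards are common in sequential decision problems in transportation, energy and advertising. Cai et al. (2021) model them by a Gaussian process (GP) with a periodic time kernel, and propose the algorithm Periodic-GP-UCB. Their analysis sorts the steps into $\tau$ classes of equal phase, so it takes the period $\tau$ to be a whole number of steps.

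The kernel itself makes sense for any real $\tau$, and many cycles are not tied to the decision clock. A port that assigns berths every hour faces a tide with a period of $12.42\ldots$ hours. When $\tau$ is irrational, the world is exactly periodic, yet the learner never sees the same phase twice. We call such a world *incommensurate*, and ask how much regret it costs.

The phases now come arbitrarily close to the switches, the points where the best arm changes. A good policy samples an arm almost only where that arm is best. It must therefore locate each switch by estimating two functions at the edges of their data. We show that this edge estimation accounts for the whole leading term of the regret, and that exploration cannot reduce it.

Our contributions are as follows. We prove an almost sure lower bound with an explicit constant for all policies, and give a policy that attains it. We compute the exact regret of Thompson sampling and of Periodic-GP-UCB. These limits hold when the irrationality exponent of $\tau$ is below 3, and we show that they fail when it is above 3.

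## 2 Framework

### 2.1 Problem Statement

The action set is $\mathcal A=\{1,\dots,K\}$ with $K\ge2$. At step $t$ the learner picks an arm $a_t$ and observes $y_t=f(a_t,t)+\epsilon_t$, with independent $N(0,\sigma^2)$ noise. A *policy* is any rule that chooses $a_t$ from the history $\mathcal F_{t-1}$ and from independent randomness. The regret is
$$R_T=\sum_{t\le T}r_t,\qquad r_t=\max_a f(a,t)-f(a_t,t).$$

### 2.2 Incommensurate Periodic Model

As in Cai et al. (2021), $f$ is a centered GP with the known covariance
$$K_{\mathcal A}(a,a')\,\exp\Big[-\frac2{l^2}\sin^2\frac{\pi(t-t')}{\tau}\Big].$$
The matrix $K_{\mathcal A}$ is positive definite with diagonal at most 1. "Almost surely" (a.s.) refers jointly to $f$, the noise and the policy's randomness.

Write $f(a,t)=f_a(\theta_t)$, where $\theta_t=2\pi t/\tau\in\mathbb T=\mathbb R/2\pi\mathbb Z$ is the phase. The time kernel equals $\sum_{\nu\in\mathbb Z}\lambda_\nu e^{i\nu(\theta-\theta')}$ with $\lambda_\nu=e^{-1/l^2}\mathrm I_{|\nu|}(1/l^2)>0$. The power series of the Bessel function $\mathrm I_\nu$ gives
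$$\log(1/\lambda_\nu)=|\nu|\log|\nu|+O(|\nu|),\qquad |\nu|\to\infty.\tag{1}$$
In particular, the functions $f_a$ are smooth.

The *irrationality exponent* of $\tau$ is the supremum of the $\kappa$ for which $|\tau-p/q|<q^{-\kappa}$ has infinitely many rational solutions. It is the same for $\tau$ and $1/\tau$.

**Assumption 1.** The period $\tau$ is irrational, with irrationality exponent less than 3.

**Remark 1.** The assumption holds for almost every $\tau$, and for all algebraic irrationals by Roth's theorem. By Kuipers and Niederreiter (1974, Chapter 2, Theorem 3.2), exponent $\kappa$ implies that
$$\#\{m<t\le m+N:\theta_t\in I\}=N|I|/2\pi+O(N^\rho)\tag{2}$$
for every $\rho>(\kappa-2)/(\kappa-1)$, uniformly over $m$ and arcs $I$. Under Assumption 1 we fix such a $\rho\in(0,1/2)$.

### 2.3 Related Works

Cai et al. (2021) build on GP-UCB (Srinivas et al., 2010) and obtain $\tilde O(\sqrt{\tau T})$ regret for integer periods. Bardou and Thiran (2025) prove $\tilde O(\sqrt T)$ for the periodic kernel with any real period, which is the best published guarantee we know for this model. With finitely many arms, a routine gap argument would reduce this to some power of $\log T$. It would not identify the right power, the constant, or a lower bound.

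The phase can be viewed as a context. With parametric rewards and a margin condition, the minimax regret has order $\log T$ (Goldenshluger and Zeevi, 2009, 2013). We borrow from those papers the link between regret and the squared error of a decision boundary. Hu, Kallus and Mao (2022) obtain polynomial rates for Hölder rewards. Our rewards lie between these two regimes, being entire functions with infinitely many parameters.

Song and Zhou (2022) give linear instances on which LinUCB loses a factor $\log T$, and remove the loss by stopping optimism at a preset time. Our truncated bonus is a horizon-free version of their idea.

The main analytic input is the endpoint asymptotics of Christoffel functions due to Danka and Totik (2018). Our averaging lemma follows the standard proof of the almost sure central limit theorem (Lacey and Philipp, 1990). Bounding the loss of every strategy at almost every parameter is in the spirit of Rissanen (1984).

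## 3 Method

### 3.1 Reward Learning Algorithm

Under any policy, $f$ is Gaussian given $\mathcal F_t$. Write $\mu_{t,a}$ for the posterior mean of $f_a$, $\operatorname{Var}_t$ for the posterior variance, and $\sigma_t^2(a,\theta)=\operatorname{Var}_tf_a(\theta)$. If $\ell$ is a finite linear combination of values and derivatives, the usual GP update is equivalent to
$$\operatorname{Var}_t\ell(f)=\sup\{\ell(g)^2:Q_t(g)\le1\},\qquad Q_t(g)=\|g\|_{\mathcal H}^2+\sigma^{-2}\sum_{u\le t}g_{a_u}(\theta_u)^2.\tag{3}$$
Here $\mathcal H$ is the reproducing kernel Hilbert space of the prior. Since $K_{\mathcal A}$ is positive definite, $\|g\|_{\mathcal H}^2\asymp\sum_a\sum_\nu|\hat g_a(\nu)|^2/\lambda_\nu$.

### 3.2 Action Selection Strategy

Fix $\delta\in(0,1)$ and let $\beta_t=2\log\{Kt^2\pi^2/(6\delta)\}$, as in Cai et al. (2021). We compare three policies. Each plays an arm that maximizes the *index* $\mu_{t-1,a}(\theta_t)+b_t(a)$, breaking ties in a fixed order.

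- **Periodic-GP-UCB** uses $b_t(a)=\sqrt{\beta_t}\,\sigma_{t-1}(a,\theta_t)$. (The original pseudo-code prints $\beta_t^{-1/2}$. We follow the original proofs, which use $\beta_t^{1/2}$.)
- **Thompson sampling** draws $b_t$ afresh as a centered Gaussian vector with the posterior covariance of $(f_a(\theta_t))_a$.
- **Truncated Periodic-GP** drops the bonus of any arm that is already well estimated.

> **Algorithm 1: Truncated Periodic-GP.** For $t=1,2,\dots$:
> 1. Set $b_t(a)=\sqrt{\beta_t}\,\sigma_{t-1}(a,\theta_t)\,\mathbf 1\{\sigma_{t-1}(a,\theta_t)>t^{-2/5}\}$.
> 2. Play $a_t\in\arg\max_a[\mu_{t-1,a}(\theta_t)+b_t(a)]$.
> 3. Observe $y_t$ and update the posterior.

## 4 Regret Analysis

All proofs are in the supplement.

### 4.1 Preliminary Definitions

A smooth Gaussian process from $\mathbb T$ to $\mathbb R^2$ with nondegenerate marginals a.s. avoids the origin (Azaïs and Wschebor, 2009, Proposition 6.11). Hence a.s. every difference $f_a-f_b$ with $a\ne b$ has only simple zeros, and no three arms tie.

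Let $E_a$ be the set of phases at which arm $a$ is best. Either $E_a$ is empty, and we call the arm *idle*, or it is a finite union of nondegenerate closed arcs, and we call the arm *live*.

Let $\mathcal X$ be the finite set of switches. It is nonempty with positive probability. For $x\in\mathcal X$, let $a_x^-$ and $a_x^+$ be the best arms just before and just after $x$, and put
$$h_x=f_{a_x^+}-f_{a_x^-},\qquad s_x=h_x'(x)>0.$$

For a finite union of arcs $E\subsetneq\mathbb T$, viewed as a subset of the unit circle, let $\omega_E$ be the density of its logarithmic equilibrium measure. This density has an inverse square root singularity at each endpoint $x$. Define
$$w(E,x)=\lim_{E\ni\theta\to x}|\theta-x|\,\{2\pi\omega_E(\theta)\}^2\in(0,\infty),\qquad w_x^\pm=w(E_{a_x^\pm},x).$$
The regret scale and the two constants are
$$L_T=\frac{(\log T)^3}{(\log\log T)^2},\qquad C(f)=\frac{\sigma^2}{6}\sum_{x\in\mathcal X}\frac{w_x^-+w_x^+}{s_x},\qquad C_{\rm UCB}(f)=\frac{\sigma^2}{2}\sum_{x\in\mathcal X}\frac{\big(\sqrt{w_x^+}-\sqrt{w_x^-}\big)^2}{s_x}.$$

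### 4.2 Exact Regret

**Theorem 1.** *Under Assumption 1, every policy satisfies*
$$\liminf_{T\to\infty}R_T/L_T\ge C(f)\quad\text{a.s.}$$

**Theorem 2.** *Under Assumption 1, the following limits hold a.s.*

1. *For Truncated Periodic-GP, $R_T/L_T\to C(f)$.*
2. *For Thompson sampling, $R_T/L_T\to2C(f)$.*
3. *For Periodic-GP-UCB, $R_T/(L_T\log T)\to C_{\rm UCB}(f)$.*

**Corollary 1.** *Under Assumption 1, a.s. on the event $\mathcal X\neq\emptyset$, we have $C_{\rm UCB}(f)>0$. Periodic-GP-UCB then exceeds the optimal regret by a factor of exact order $\log T$.*

**Remark 2.** Theorem 1 bounds the realized regret and needs no consistency assumption on the policy. Given $f$, the constants depend on none of $\tau$, $l$ and $K_{\mathcal A}$. In particular, correlation between the arms does not help at leading order.

**Remark 3.** For rational $\tau$ there are finitely many arm–phase pairs, and their gaps are a.s. positive for suboptimal arms. The usual UCB argument then gives $R_T=O(\log T)$ for Periodic-GP-UCB. Incommensurability raises this to order $(\log T)^4/(\log\log T)^2$.

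The number 3 in Assumption 1 cannot be increased in Theorem 2.

**Theorem 3.** *Let $\tau$ be irrational with irrationality exponent greater than 3. For each of the three policies, a.s. neither $R_T/L_T$ nor $R_T/(L_T\log T)$ has a limit in $(0,\infty)$.*

### 4.3 Characterizing the Posterior at a Switch

Call a step $t$ *regular* if $R_t\le t^{2/3}$ and, for every arc $I$, the number of $\theta_1,\dots,\theta_t$ in $I$ is within $t^{2/3}$ of $t|I|/2\pi$. Put
$$n_t=\frac{\log t}{\log\log t},\qquad v_t=\frac{2\pi\sigma^2n_t^2}{t},\qquad S_{t,a}^2=\sup_\theta\max_{0\le j\le2}\operatorname{Var}_tf_a^{(j)}(\theta).$$

**Lemma 1.** *For any $\tau$ and any policy, a.s. the following hold as $t\to\infty$ through regular steps.*

1. *For each live arm, both $S_{t,a}$ and $\|f_a-\mu_{t,a}\|_{C^1(\mathbb T)}$ are at most $t^{-1/2+o(1)}$.*
2. *For each $x\in\mathcal X$, uniformly over $|\theta-x|\le t^{-1/4}$,*
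$$\sigma_t^2(a_x^\pm,\theta)\sim w_x^\pm v_t,\qquad \operatorname{Var}_th_x(\theta)\sim(w_x^-+w_x^+)v_t.$$

**Remark 4.** The lemma explains the constants. An error $e$ in $h_x(x)$ misplaces the switch by $|e|/s_x$ and costs about $e^2/(4\pi s_x)$ per step. Since $\sum_{t\le T}v_t\sim2\pi\sigma^2L_T/3$, this leads to $C(f)$. A posterior sample doubles the squared error. Optimism adds the bias $(\sqrt{w_x^+}-\sqrt{w_x^-})\sqrt{\beta_tv_t}$, and gains nothing at leading order because the variance is the same for all low-regret policies.

## 5 A Worked Example

Take two arms, with one best on a single arc of length $\alpha$ and the other best on the rest of the cycle. The arc $|\theta|\le\alpha/2$ has equilibrium density
$$\frac{\cos(\theta/2)}{2\pi\sqrt{\sin^2(\alpha/4)-\sin^2(\theta/2)}}.$$
The two values of $w$ at each switch are therefore $\cot(\alpha/4)$ and $\tan(\alpha/4)$. With crossing slopes $s_1$ and $s_2$,
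$$C(f)=\frac{\sigma^2}{3\sin(\alpha/2)}\Big(\frac1{s_1}+\frac1{s_2}\Big),\qquad C_{\rm UCB}(f)=3\{1-\sin(\alpha/2)\}\,C(f).$$
For given slopes, seasons of equal length are the easiest. Otherwise, Periodic-GP-UCB persistently extends the shorter season at both ends.

## 6 Discussion

In an incommensurate world, the leading regret is the cost of locating the switches from one-sided data. The results are asymptotic and involve iterated logarithms, so we make no numerical claim about practical horizons.

Three questions remain open. First, our limits are pathwise. The prior-averaged regret may have a different order, because rare short seasons make $C(f)$ large. Second, irrationality exponent exactly 3 is not covered. Third, with continuous actions the best action moves along a curve, and a different analysis is needed.

---

# Supplement

Constants $c,C>0$ and implied constants may depend on $f$ and on the model.

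## A Proof of Lemma 1

We use two facts about real trigonometric polynomials $p$ of degree at most $m\ge1$. Let $E$ be a finite union of nondegenerate closed arcs, and write $\|p\|_E^2=\int_Ep^2$.

First, the Turán–Nazarov inequality (Nazarov, 1993) states that $\sup_{\mathbb T}|p|\le(C/|F|)^{2m}\sup_F|p|$ for measurable $F\subset\mathbb T$. Apply it to $F=\{\theta\in E:p^2\le2\|p\|_E^2/|E|\}$, which has measure at least $|E|/2$. Together with Bernstein's inequality, this gives
$$\|p\|_{C^2(\mathbb T)}\le C^m\|p\|_E.\tag{4}$$
For $m\le2n_t$, the factor $C^m$ is $t^{o(1)}$.

Second, let $x$ be an endpoint of $E\ne\mathbb T$. Theorem 1.2 of Danka and Totik (2018), for arc length measure, states that
$$\inf\Big\{\int_E|\Phi(e^{i\theta})|^2d\theta:\ \Phi\in\mathbb C[z],\ \deg\Phi\le n,\ \Phi(e^{ix})=1\Big\}\sim\frac{4}{w(E,x)\,n^2}.$$
Take $n=2m$, multiply $\Phi$ by $e^{-im(\theta-x)}$, and pass to real parts. This gives
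$$\Lambda_m(E,x):=\sup\{p(x)^2:\|p\|_E\le1\}\sim w(E,x)\,m^2.\tag{5}$$

**Step 1 (the design at a regular step).** A suboptimal play at phase $\theta$ loses at least $c\operatorname{dist}(\theta,\mathcal X)$, or at least $c$ if $\mathcal X=\emptyset$. Up to a regular step $t$, only $O(t^{5/6})$ phases lie within $t^{-1/6}$ of $\mathcal X$. At most $Ct^{1/6}R_t=O(t^{5/6})$ other plays are suboptimal.

Koksma's inequality bounds an integration error by the discrepancy times the total variation. Apply it to $p^2\mathbf 1_{E_a}$ and use (4). For every live arm, uniformly over $\deg p\le2n_t$,
$$\sum_{u\le t:\,a_u=a}p(\theta_u)^2=\frac t{2\pi}\|p\|_{E_a}^2+O\big(t^{5/6}\|p\|_{C^1}^2\big)=(1+o(1))\frac t{2\pi}\|p\|_{E_a}^2.\tag{6}$$

**Step 2 (upper bounds on the variance).** Fix $\varepsilon\in(0,1/2)$ and let $m=\lceil(1+\varepsilon)n_t\rceil$. Suppose $Q_t(g)\le1$. Write $g_a=p_a+q_a$, where $p_a$ is the Fourier truncation at degree $m$. By Cauchy–Schwarz and (1),
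$$\|q_a\|_{C^2}^2\le C\sum_{|\nu|>m}\nu^4\lambda_\nu=t^{-1-\varepsilon+o(1)}.$$
Hence $\sum_{u\le t}q_{a_u}(\theta_u)^2=o(1)$, and $\sum_{u\le t}p_{a_u}(\theta_u)^2\le\sigma^2+o(1)$. By (6),
$$\sum_{a\text{ live}}\|p_a\|_{E_a}^2\le(1+o(1))\,2\pi\sigma^2/t.\tag{7}$$
With (3) and (4), this gives $S_{t,a}\le t^{-1/2+o(1)}$ for live arms.

Now fix $x\in\mathcal X$ and let $|\theta-x|\le t^{-1/4}$. For fixed $(\alpha_-,\alpha_+)\ne0$, put
$$\ell(g)=\alpha_-g_{a_x^-}(\theta)+\alpha_+g_{a_x^+}(\theta),\qquad W=\alpha_-^2w_x^-+\alpha_+^2w_x^+.$$
By (4), $|p_a(\theta)-p_a(x)|\le t^{-1/4+o(1)}\|p_a\|_{E_a}$. Then (5), (7) and Cauchy–Schwarz give
$$\operatorname{Var}_t\ell(f)\le\{(1+\varepsilon)^2+o(1)\}Wv_t.$$

**Step 3 (lower bound on the variance).** Let $m=\lfloor(1-\varepsilon)n_t\rfloor$. Let $p^\pm$ attain $\Lambda_m(E_{a_x^\pm},x)$, with $p^\pm(x)>0$. Set $g_{a_x^\pm}=\alpha_\pm\sqrt{w_x^\pm}\,p^\pm$, and set the other coordinates of $g$ to zero. By (1) and (4),
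$$\|g\|_{\mathcal H}^2\le C^m\max_{|\nu|\le m}\lambda_\nu^{-1}=t^{1-\varepsilon+o(1)}.$$
So (6) gives $Q_t(g)\sim Wt/(2\pi\sigma^2)$, while (4) and (5) give $\ell(g)\sim Wm$. By (3),
$$\operatorname{Var}_t\ell(f)\ge\{(1-\varepsilon)^2-o(1)\}Wv_t.$$
Letting $\varepsilon\to0$ proves part 2.

**Step 4 (concentration).** Let $e=f_a-\mu_{t,a}$. For each $j\ge2$ we have $\|e\|_{C^1}\le C_j(\|e\|_{L^j}+\|e''\|_{L^j})$. Given $\mathcal F_t$, the process $e$ is centered Gaussian, so $\mathbb E[\|e\|_{C^1}^j\mid\mathcal F_t]\le C_j'S_{t,a}^j$ with a deterministic constant. Thus
$$\Pr(\|e\|_{C^1}>t^\varepsilon S_{t,a})\le C_j't^{-j\varepsilon}.$$
This is summable for $j>1/\varepsilon$, and Borel–Cantelli completes part 1. ∎

## B Tools for Theorems 1 and 2

Assumption 1 is in force in this section.

### B.1 Blocks

Fix an integer $P$ with $(P-1)(1/2-\rho)\ge2$, so that $P\ge5$. For $k\ge3$ put
$$t_k=k^P,\quad B_k=\{t_{k-1}+1,\dots,t_k\},\quad N_k=|B_k|,\quad\bar v_k=v_{t_k},\quad\mathcal G_k=\mathcal F_{t_k},\quad k^+=k\lceil\log k\rceil.$$
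Since $N_k\sim Pt_k/k$ and $\beta_t\sim4\log t$,
$$\sum_{t_k\le T}N_k\bar v_k\sim\frac{2\pi\sigma^2}3L_T,\qquad\sum_{t_k\le T}N_k\beta_{t_k}\bar v_k\sim2\pi\sigma^2L_T\log T.\tag{8}$$

**Lemma 2.** *If $\sup_k\mathbb EX_k^2<\infty$, then a.s.*
$$\sum_{t_k\le T}N_k\bar v_k\big(\mathbb E[X_k\mid\mathcal G_{k^+}]-\mathbb E[X_k\mid\mathcal G_k]\big)=o(L_T).$$

*Proof.* Let $Y_k$ be the difference in parentheses. The $Y_k$ are bounded in $L^2$, and $\mathbb EY_kY_j=0$ for $j\ge k^+$. Hence
$$\mathbb E\Big(\sum_{k\le m}Y_k/k\Big)^2=O(\log m\,\log\log m).$$
Let $m_i=\lceil e^{i^2}\rceil$. Chebyshev's inequality and Borel–Cantelli give $\sum_{k\le m_i}Y_k/k=o(i^2)$ a.s. The sum $\sum_{m_i<k\le m_{i+1}}|Y_k|/k$ has $L^2$ norm $O(i)$, so it too is $o(i^2)$ a.s. Therefore $\sum_{k\le m}Y_k/k=o(\log m)$ a.s.

The weights $kN_k\bar v_k=2\pi\sigma^2n_{t_k}^2\,k\{1-(1-1/k)^P\}$ are eventually increasing, and are $O(n_T^2)$ for $t_k\le T$. Summation by parts gives the bound $o(n_T^2\log T)=o(L_T)$. ∎

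### B.2 Windows

Around each switch $x$, choose a closed arc $I$ with rational endpoints and with $x$ in its interior. We require that $h_x'\ge s_x/2$ on $I$, and that all other arms lie strictly below both $f_{a_x^\pm}$ on $I$. These *windows* can be taken disjoint.

We treat one switch at a time and write $a^\pm$, $h$, $s$ and $w^\pm$ without the subscript $x$. Put $w=w^-+w^+$ and $h_t=\mu_{t,a^+}-\mu_{t,a^-}$.

The triple $(a^-,a^+,I)$ depends on $f$, but has only countably many possible values. Every construction below that conditions on the history is made for each fixed triple. We discard the union of the resulting null sets, and then select the triple that matches $f$.

For $u\in h(I)$, let $\Gamma_k(u)$ be the sum of $|h(\theta_t)|$ over those $t\in B_k$ with $\theta_t\in I$ and $h(\theta_t)$ between $0$ and $u$. By (2) and Koksma's inequality, whether or not the endpoints are included,
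$$\Gamma_k(u)=\frac{N_k}{2\pi}\int_0^u\frac{y\,dy}{h'(h^{-1}(y))}+O(|u|N_k^\rho).\tag{9}$$
The main term equals $N_ku^2(1+O(|u|))/(4\pi s)$, and is always at least $cN_ku^2$.

### B.3 Later data reveal the current error

Let $c_k\in I$ be $\mathcal G_k$-measurable and put $V_k=\operatorname{Var}_{t_k}h(c_k)$. Let $Z_k$ equal $h(c_k)/\sqrt{V_k}$ plus a $\mathcal G_k$-measurable term. Given $\mathcal G_{k^+}$, the variable $Z_k$ is Gaussian, with mean $\bar Z_k$ and standard deviation $\psi_k$, say. By Borel–Cantelli, a.s. $|Z_k-\bar Z_k|\le2\psi_k\sqrt{\log k}$ for all large $k$.

Consider those $k$ for which $t_k$ and $t_{k^+}$ are regular and $|c_k-x|\le t_k^{-1/3}$. Lemma 1 applies at both steps and gives $\psi_k^2\sim\bar v_{k^+}/\bar v_k\sim(\log k)^{-P}$. Along such $k$,
$$V_k\sim w\bar v_k,\qquad\psi_k\to0,\qquad Z_k-\bar Z_k\to0.\tag{10}$$

## C Proof of Theorem 1

There is nothing to prove if $\mathcal X=\emptyset$ or if the lower limit is infinite. Otherwise, let $T$ run through a sequence that attains it, so that $R_T=O(L_T)$. Fix a switch with window $I=[z_0,z_1]$.

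**Step 1 (every policy estimates the switch).** Let $\chi_t=\mathbf 1\{a_t=a^-\}$, and let $\sum'$ denote the sum over $t\in B_k$ with $\theta_t\in I$. Define
$$c_k=\min\Big\{z_1,\ z_0+\frac{2\pi}{N_k}{\sum}'\chi_t\Big\},\qquad u_k=h(c_k).$$
Then $c_k$ is $\mathcal G_k$-measurable. By (2), $\sum'(\chi_t-\mathbf 1\{\theta_t\le c_k\})=O(N_k^\rho)$, including in the case $c_k=z_1$.

For $\theta_t\in I$ we have $r_t\ge\max\{-h(\theta_t),0\}+\chi_th(\theta_t)$. Since $h$ increases on $I$, we also have $(\chi_t-\mathbf 1\{\theta_t\le c_k\})(h(\theta_t)-u_k)\ge0$. Therefore
$$r_t\ge\big[\max\{-h(\theta_t),0\}+\mathbf 1\{\theta_t\le c_k\}h(\theta_t)\big]+u_k\big(\chi_t-\mathbf 1\{\theta_t\le c_k\}\big).$$
The bracket equals $|h(\theta_t)|$ when $\theta_t$ lies between $x$ and $c_k$, and vanishes otherwise. Summing,
$${\sum}'r_t\ge\Gamma_k(u_k)-C|u_k|N_k^\rho.\tag{11}$$

**Step 2 (localization).** Fix $\varepsilon\in(0,1/2)$ and let $\mathcal K=\{k:T^\varepsilon<t_k\le T^{1-\varepsilon}\}$. For large $T$ in our sequence, every step in $[T^\varepsilon,T]$ is regular. These steps include $t_k$ and $t_{k^+}$ for all $k\in\mathcal K$.

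For $k\in\mathcal K$, (9) and (11) give $cN_ku_k^2-C|u_k|N_k^\rho\le R_T=t_k^{o(1)}$. Hence $|u_k|\le N_k^{-1/2+o(1)}$. Since $N_k\ge t_k^{4/5}$, we get $|c_k-x|\le t_k^{-1/3}$, so (10) applies with $Z_k=u_k/\sqrt{V_k}$.

By the choice of $P$, we also have $|u_k|N_k^\rho\le k^{-2+o(1)}$, which is summable. The regret incurred in $I$ up to step $T$ is therefore at least
$$(1-o(1))\frac{w}{4\pi s}\sum_{k\in\mathcal K}N_k\bar v_kZ_k^2-O(1).\tag{12}$$

**Step 3 (averaging).** Let $\varphi(z)=\min(z^2,M)$ for an integer $M$, and let $\kappa_M$ be the mean of $\varphi$ under $N(0,1)$. Given $\mathcal G_k$, the variable $Z_k$ is normal with variance 1. Shifting a centered normal variable makes its absolute value stochastically larger, so $\mathbb E[\varphi(Z_k)\mid\mathcal G_k]\ge\kappa_M$.

Since $\varphi$ is Lipschitz, (10) gives $\varphi(Z_k)=\mathbb E[\varphi(Z_k)\mid\mathcal G_{k^+}]+o(1)$ uniformly on $\mathcal K$. By Lemma 2 and (8), the quantity (12) is at least
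$$\frac{\sigma^2w}{6s}\big[\kappa_M\{(1-\varepsilon)^3-\varepsilon^3\}-o(1)\big]L_T.$$
Add over the disjoint windows, and let $\varepsilon\to0$ and $M\to\infty$. ∎

## D Proof of Theorem 2

Steps 1 and 2 hold for any $\tau$.

**Step 1 (a crude bound).** Split the Gram matrix of any $n$ arm–phase pairs at frequency $\lceil\log n\rceil$. The low part has rank $O(\log n)$ and trace at most $n$. By (1), the high part has trace $O(1)$. So the information gain of any $n$ pairs is $O(\log^2(n+2))$.

Discarding observations can only increase posterior variances. The identity that expresses information gain through successive posterior variances (Srinivas et al., 2010, Lemma 5.3) therefore gives, for every finite set $\mathcal S$ of steps,
$$\sum_{t\in\mathcal S}\sigma_{t-1}^2(a_t,\theta_t)\le C\log^2(|\mathcal S|+2),\tag{13}$$
with a deterministic $C$. By Borel–Cantelli, a.s. for all large $t$ and all $a$,
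$$|f_a(\theta_t)-\mu_{t-1,a}(\theta_t)|\le\sqrt{\beta_t}\,\sigma_{t-1}(a,\theta_t),\qquad|b_t(a)|\le\sqrt{\beta_t}\,\sigma_{t-1}(a,\theta_t).\tag{14}$$

For the UCB and truncated policies, (14) gives $r_t\le\sqrt{\beta_t}\{2\sigma_{t-1}(a_t,\theta_t)+t^{-2/5}\}$. By (13) and Cauchy–Schwarz, $R_T\le T^{3/5+o(1)}$.

For Thompson sampling we argue as in Russo and Van Roy (2014). Given $\mathcal F_{t-1}$, the chosen arm and the best arm have the same law. Adding and subtracting their UCB indices gives
$$\mathbb Er_t\le\sqrt{\beta_t}\,\mathbb E\sigma_{t-1}(a_t,\theta_t)+O(t^{-2}).$$
Hence $\mathbb ER_T\le T^{1/2+o(1)}$ by (13). Markov's inequality and Borel–Cantelli along $T=2^i$ again give $R_T\le T^{3/5+o(1)}$ a.s.

**Step 2 (idle arms).** Suppose $t$ is large and $t-1$ is regular. By Lemma 1 and (14),
$$\text{the index of each live arm }a\text{ is within }t^{-1/2+o(1)}\text{ of }f_a(\theta_t).\tag{15}$$
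Idle arms lie at least some $\Delta>0$ below the best arm at every phase. If one is played at such a step, (14) and (15) force $2\sqrt{\beta_t}\,\sigma_{t-1}(a_t,\theta_t)\ge\Delta/2$.

Let $D_T$ count these plays up to step $T$. By (13), $D_T\le C\beta_T\log^2(D_T+2)+O(1)$. Thus
$$D_T=O\big(\log T\,(\log\log T)^2\big)=o(L_T).\tag{16}$$

**Step 3 (the regret of a block).** From now on Assumption 1 holds, so all large steps are regular. For a switch $x$ and $t\in B_k$, call $t$ *near* if $|\theta_t-x|\le t_k^{-1/3}$. Put $\tilde r_t=|h(\theta_t)|$ if $t$ is near and the policy ranks the worse of $a^\pm$ above the better. Put $\tilde r_t=0$ otherwise.

By (15), for large $t$ a live arm can be played suboptimally only near a switch. Near $x$, the only live arms that can be played are $a^\pm$. Hence
$$R_T=\sum_{x\in\mathcal X}\sum_{t\le T}\tilde r_t+O(D_T+1).\tag{17}$$

Define
$$e_k=(h_{t_k}-h)(x),\qquad\eta_k=t_k^{-3/4}+\max_{t_{k-1}\le t\le t_k}\|h_t-h_{t_k}\|_\infty.$$
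By Lemma 1, $|e_k|+\eta_k\le t_k^{-1/2+o(1)}$. Its $C^1$ bound also gives $|h_{t-1}(\theta_t)-h(\theta_t)-e_k|\le\eta_k$ at near steps. Uniformly over near steps, the same lemma gives
$$b_t(a^+)-b_t(a^-)=\begin{cases}0&\text{(truncated)},\\(1+o(1))\,\xi_t\sqrt{w\bar v_k}&\text{(Thompson)},\\ \big(\sqrt{w^+}-\sqrt{w^-}+o(1)\big)\sqrt{\beta_{t_k}\bar v_k}&\text{(UCB)}.\end{cases}\tag{18}$$
Here $\xi_t$ is standard normal given $f$ and the past.

Suppose that at all near steps of $B_k$, the index of $a^+$ minus that of $a^-$ is within $\eta$ of $h(\theta_t)+d$, where $|d|+\eta\le t_k^{-1/2+o(1)}$. If $|h(\theta_t)+d|>\eta$, the ranking is wrong exactly when $h(\theta_t)$ lies between $0$ and $-d$. By (2) there are $O(N_k\eta+N_k^\rho)$ other near steps, and each has $|h(\theta_t)|\le|d|+\eta$. Comparing with $\Gamma_k(-d)$ and using (9),
$$\sum_{t\in B_k}\tilde r_t=\frac{N_kd^2}{4\pi s}+O\big(N_k(|d|\eta+\eta^2)\big)+O(k^{-3/2}).\tag{19}$$
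The last term absorbs $N_k|d|^3$ and $(|d|+\eta)N_k^\rho$, by the choice of $P$.

**Step 4 (the posterior mean moves slowly).** The process $(h_t)$ is a martingale in the Sobolev space $H^1(\mathbb T)$, whose norm dominates the supremum norm. Doob's inequality in each block and the orthogonality of increments give
$$\mathbb E\Big[\sum_{k>m}\max_{t_{k-1}\le t\le t_k}\|h_t-h_{t_k}\|_\infty^2\ \Big|\ \mathcal G_m\Big]\le C\,\mathbb E\big[\|h-h_{t_m}\|_{H^1}^2\mid\mathcal G_m\big]\le C'(S_{t_m,a^-}^2+S_{t_m,a^+}^2),$$
with absolute constants.

Take $m=2^i$. By Markov's inequality and Borel–Cantelli, the sum is eventually at most $i^2$ times the right-hand side. By Lemma 1 it is then at most $t_m^{-1+o(1)}$. Since $N_k=O(t_m/m)$ for $m<k\le2m$, we get $\sum_{m<k\le2m}N_k\eta_k^2\le m^{-1+o(1)}$. Therefore
$$\sum_kN_k\eta_k^2<\infty\quad\text{a.s.}\tag{20}$$

**Step 5 (the squared errors).** Let $c_k$ be the leftmost minimizer of $|h_{t_k}|$ on $I$, and let $Z_k=(h-h_{t_k})(c_k)/\sqrt{V_k}$. Given $\mathcal G_k$, this variable is standard normal. Lemma 1 gives $|c_k-x|\le t_k^{-1/2+o(1)}$, so (10) applies, and
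$$e_k=-\sqrt{V_k}\,Z_k+O\big(t_k^{-1+o(1)}\big).$$

Lemma 2 with $X_k=Z_k^2$ gives $\sum_{t_k\le T}N_k\bar v_k(\bar Z_k^2+\psi_k^2-1)=o(L_T)$. By (8), (10) and the triangle inequality in weighted $\ell^2$,
$$\sum_{t_k\le T}\frac{N_ke_k^2}{4\pi s}\sim\sum_{t_k\le T}\frac{N_kw\bar v_k}{4\pi s}\sim\frac{\sigma^2w}{6s}L_T.\tag{21}$$

**Step 6 (the three policies).** Since $R_T$ is monotone and $L_{t_{k+1}}\sim L_{t_k}$, it suffices to take $T$ at the ends of blocks. In each case we sum (19) over $k$, bound the cross terms by Cauchy–Schwarz, and add over the switches using (16) and (17).

*Truncated Periodic-GP.* Take $d=e_k$ and $\eta=\eta_k$. By (20) and (21), the switch contributes $\{\sigma^2w/(6s)+o(1)\}L_T$.

*Periodic-GP-UCB.* Take
$$d=e_k+(\sqrt{w^+}-\sqrt{w^-})\sqrt{\beta_{t_k}\bar v_k},\qquad\eta=\eta_k+o\big(\sqrt{\beta_{t_k}\bar v_k}\big).$$
By (8), (20) and (21), the switch contributes $\{\sigma^2(\sqrt{w^+}-\sqrt{w^-})^2/(2s)+o(1)\}L_T\log T$.

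*Thompson sampling.* Let $\bar r_t$ be the mean of $\tilde r_t$ given $f$, the past history and the past draws. It is obtained by integrating over $\xi_t$ with the realized posterior held fixed.

For a fixed number $\xi$ with $|\xi|\le\log t_k$, substitute $\xi$ for every $\xi_t$ in the block, keeping the realized posteriors. Then (19) applies with
$$d=e_k+\xi\sqrt{w\bar v_k},\qquad\eta=\eta_k+o(|\xi|\sqrt{\bar v_k}).$$
Integrate against the normal density. The range $|\xi|>\log t_k$ contributes $O(N_ke^{-(\log t_k)^2/2})$, which is summable. Hence
$$\sum_{t\le T}\bar r_t=\sum_{t_k\le T}\frac{N_k(e_k^2+w\bar v_k)}{4\pi s}+o(L_T)\sim\frac{\sigma^2w}{3s}L_T.$$

A sum of bounded nonnegative adapted variables is a.s. asymptotic to the sum of their conditional means wherever the latter diverges (Freedman, 1973). Applied conditionally on $f$, this gives $\sum_{t\le T}\tilde r_t\sim\sum_{t\le T}\bar r_t$. ∎

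## E Proof of Corollary 1

**Step 1 (strict monotonicity of $w$).** Let $E\subsetneq E'\subsetneq\mathbb T$ be finite unions of nondegenerate closed arcs that agree near a common endpoint $x$. The equilibrium measure is the hitting law of Brownian motion started at infinity. By the strong Markov property at the hitting time of $E'$, for $\theta\in E$,
$$\omega_E(\theta)=\omega_{E'}(\theta)+\int_{E'\setminus E}H(y,\theta)\,\omega_{E'}(y)\,dy,$$
where $H(y,\cdot)$ is the hitting density of $E$ from $e^{iy}$.

The complement of $E$ in the Riemann sphere is connected. Harnack's inequality thus gives $H(y,\cdot)\ge c\,\omega_E$ for $y$ in a closed subarc of $E'\setminus E$. Therefore $\omega_{E'}\le(1-c')\omega_E$ on $E$ for some $c'>0$, and $w(E',x)<w(E,x)$.

**Step 2 (equality has measure zero).** If $\mathcal X\ne\emptyset$, it consists of $J\ge2$ points $x_1<\dots<x_J<x_1+2\pi$. Fix $J$ and the cyclic sequence of best arms. There are countably many choices.

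Increase $x_2$ while holding the other switches fixed. This strictly enlarges the set of the arm that follows $x_1$, and does not enlarge the set of the arm that precedes $x_1$. By Step 1, $w_{x_1}^+-w_{x_1}^-$ strictly decreases. The set $\mathcal N$ of configurations on which this difference vanishes is Borel by (5), and Lebesgue null by Fubini's theorem.

**Step 3 (the switches avoid $\mathcal N$).** Let $h_j$ be the difference of the two arms that meet at the $j$th switch in the fixed sequence. The vector of switches is a zero of the smooth Gaussian field
$$F(x_1,\dots,x_J)=(h_1(x_1),\dots,h_J(x_J)).$$
Its values are nondegenerate, because the phases are distinct and all $\lambda_\nu>0$. Its Jacobian is a.s. invertible at every zero, because each $h_j$ has only simple zeros.

Under these conditions, the Rice formula (Azaïs and Wschebor, 2009, Theorem 6.2) expresses the expected number of zeros in any Borel set as a Lebesgue integral over that set. So $F$ a.s. has no zero in $\mathcal N$. Thus $C_{\rm UCB}(f)>0$ a.s. on $\mathcal X\ne\emptyset$, and Theorems 1 and 2 give the rest. ∎

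## F Sensitivity to the Period: Proof of Theorem 3

Choose $\varepsilon\in(0,1/10)$ and reduced fractions $p_i/q_i$ with $q_i\ge2^i$ and $|1/\tau-p_i/q_i|\le q_i^{-3-5\varepsilon}$. Write $q=q_i$, $T_1=\lceil q^{2+\varepsilon}\rceil$ and $T_2=\lfloor q^{2+2\varepsilon}\rfloor$.

For $t\le T_2$, the phase $\theta_t$ is within $2\pi q^{-1-3\varepsilon}$ of the grid point $2\pi tp_i/q$. Any $q$ consecutive steps visit every grid point once. So the counting error of $\theta_1,\dots,\theta_t$ on any arc is $O(t/q+q)$, which is $o(t^{2/3})$ on $[T_1,T_2]$. With Step 1 of Section D, all steps in $[T_1,T_2]$ are regular for large $i$.

The probability that two arms are within $q^{-1-\varepsilon/4}$ of each other at some grid point is $O(q^{-\varepsilon/4})$. This is summable in $i$. By Borel–Cantelli and the Lipschitz continuity of $f$, a.s. for large $i$ all gaps at the phases $\theta_1,\dots,\theta_{T_2}$ exceed $q^{-1-\varepsilon/4}/2$.

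By (15), the indices of live arms at steps in $(T_1,T_2]$ have error at most $q^{-1-\varepsilon/2+o(1)}$, which is of smaller order than these gaps. Only idle arms can therefore incur regret at these steps, and (16) gives
$$R_{T_2}-R_{T_1}=o(L_{T_2}).$$
However, $\log T_2/\log T_1\to(2+2\varepsilon)/(2+\varepsilon)>1$. Both $L_T$ and $L_T\log T$ thus grow between $T_1$ and $T_2$ by a factor bounded away from 1. This rules out a finite positive limit for either ratio. ∎
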